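\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dv}{div}

\title{Check the Constraint Before Shrinking:\\
Stein's Paradox for Compactly Constrained ERM\\ Begins in Dimension Six}
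\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a quadratic objective with Gaussian data, shrinkage uniformly improves unconstrained empirical risk minimization (ERM) in dimension $d\ge3$. Does this survive when decisions must lie in a compact convex set? Basu, Nguyen and Sun proved that ERM over a box is admissible for $d\le4$, which left higher dimensions and other feasible sets open. We prove that: (i)~ERM is admissible over every polytope in every dimension, for any strongly convex Lipschitz regularizer; (ii)~for the quadratic objective, ERM is admissible over all compact convex subsets of $\R^d$ if and only if $d\le5$; (iii)~over an $\ell_p$ ball with $2<p<\infty$, it is inadmissible if and only if $d>5+3/(p-1)$. Thus no rule dominates ERM over a Euclidean ball or a cube, yet over the $\ell_6$ ball in $\R^6$ some rule has strictly smaller risk at every parameter. The proofs weigh the variance that shrinkage removes against the quadratic cost of optimizing a mismatched objective.
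\end{abstract}

\section{Introduction}
\label{sec:intro}

The default way to solve a stochastic optimization problem is to replace the objective by an unbiased estimate and minimize that. The method is called ERM in learning and sample average approximation in operations research. Unbiasedness does not make it optimal. For the objective $\frac12\|x\|^2-\theta\cdot x$ on $\R^d$ with Gaussian data, ERM returns the sample mean, and shrinkage beats it at every $\theta$ once $d\ge3$ \citep{stein1956,james1961}.

Real decisions are constrained. Take an investor who maximizes estimated return minus a quadratic risk penalty, subject to a budget and position limits. Shrinking the estimated returns helps in some markets. Stein's result suggests that a well-designed rule should help in all of them, but it says nothing about a bounded feasible set. We therefore ask:
\begin{quote}
\emph{Can ERM over a compact convex set be uniformly improved, and if so, from which dimension on?}
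\end{quote}

\citet{basu2021} began the study of this question. They proved that ERM is admissible for linear objectives over any compact set, and for the quadratic objective over a box when $d\le4$. Their work leaves open boxes with $d\ge5$ and other feasible sets. We know of no later resolution, and of no earlier example of a compact convex set over which ERM is inadmissible in this model.

\paragraph{Why this matters for data-driven optimization.}
If ERM is admissible, any method that gains at one parameter loses at another, so the case for using it must rest on prior knowledge. If ERM is inadmissible, some gain is free. Our results show that the shape of the feasible set decides between these alternatives, and that all bounded linear constraints fall on the first side.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Polytopes in every dimension} (Theorem~\ref{thm:poly}). ERM is admissible over any polytope. This settles the box problem and also covers simplices and $\ell_1$ balls.
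\item \textbf{A geometric criterion} (Proposition~\ref{prop:crit}). ERM is admissible if the projection onto the feasible set does not oscillate too much. Every compact convex set passes this test when $d\le5$.
\item \textbf{A constrained Stein effect} (Theorems~\ref{thm:dom} and~\ref{thm:main}). We construct dominating rules over $\ell_p$ balls. For each $2<p<\infty$ they exist in exactly the dimensions that the criterion leaves uncovered.
\item \textbf{Consequences for reweighting} (Corollary~\ref{cor:groups}). The same results determine when importance-weighted ERM can be dominated under Gaussian subpopulation shift.
\end{enumerate}
Complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:groups}.

\paragraph{Distinction from shrinkage population correction.}
Our interest in this question comes from \citet{asiaee2026}. They shrink unbiased group weights toward the sample proportions. The resulting objective mismatch costs only a quadratic amount, and it costs nothing if the shrinkage leaves the minimizer unchanged. They note the analogy with James--Stein estimation, but their optimal intensity depends on the unknown distribution and they do not study admissibility. We use a similar accounting in both directions. To prove admissibility, we design priors whose shrinkage has almost no mismatch cost. To prove inadmissibility, we design a shrinkage whose linear gain exceeds its quadratic cost at every parameter.

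\section{Related Work}
\label{sec:related}

\paragraph{Shrinkage in stochastic optimization.}
\citet{davarnia2017} carried Stein's phenomenon over to stochastic quadratic optimization, and \citet{davarnia2020} studied Bayes solution estimators. \citet{gupta2022} showed that pooling data across many problems can outperform solving each by ERM. The closest work is \citet{basu2021}, whose model we adopt and whose proofs also compare ERM with Bayes rules. Our priors are adapted to the geometry of the feasible set.

\paragraph{Admissibility of normal mean estimators.}
The limiting Bayes method is due to \citet{blyth1951}. \citet{brown1971} related admissibility to the recurrence of a diffusion, and slowly decaying cutoffs such as ours are standard in that tradition \citep{brown1982}. We also use Gaussian integration by parts \citep{stein1981} and the vanishing-moment device familiar from higher-order kernels.

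\paragraph{Restricted parameters vs.\ restricted decisions.}
If the \emph{parameter} is known to lie in a convex set, estimators that take boundary values are often inadmissible \citep{charras1991}, although least squares is admissible up to a constant factor \citep{chatterjee2014}. Here the parameter ranges over all of $\R^d$ and only the \emph{decision} is restricted. A competitor must match ERM at parameters far from the feasible set, and those parameters determine the answer.

\paragraph{Optimized importance weights.}
\citet{holstege2025} and \citet{asiaee2026} tune group weights to balance bias and variance for a given distribution. We ask whether one rule can improve on the unbiased weights for all values of the group means.

\section{Problem Setup}
\label{sec:setup}

\subsection{Decision Problem and Data}

Let $K\subset\R^d$ be nonempty, compact and convex. A decision $x\in K$ has cost
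\[
F(x,\theta)=r(x)-\theta\cdot x,
\]
where $\theta\in\R^d$ is unknown and $r$ is $\mu$-strongly convex and $L$-Lipschitz on $K$, with $\mu>0$. The \emph{quadratic objective} is the case $r(x)=\frac12\|x\|^2$.

\begin{assumption}[Gaussian data]
We observe $Y\sim\mathcal N(\theta,I_d)$.
\end{assumption}

A rule is a measurable map $\delta:\R^d\to K$. Its risk is
\[
\Risk(\theta,\delta)=\E_\theta F(\delta(Y),\theta)-\min_{x\in K}F(x,\theta).
\]

\begin{definition}[Admissibility]
One rule dominates another if its risk is no larger at every $\theta$ and smaller at some $\theta$. A rule is admissible if no rule dominates it.
\end{definition}

This model covers $n$ independent draws from $\mathcal N(\theta,\sigma^2I_d)$ with $\sigma$ known. By the Rao--Blackwell theorem it suffices to consider nonrandomized functions of the sample mean. Rescaling then replaces $K$ by $(\sqrt n/\sigma)K$ and preserves the quadratic objective up to a constant factor. Our results hold for all dilates of $K$, hence for all $n$ and $\sigma$.

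\subsection{ERM and the Cost of Mismatch}

ERM is the rule $\hat x(y)=\arg\min_{x\in K}F(x,y)$. For the quadratic objective it is the Euclidean projection $\Pi(y)$ onto $K$. We write $N(y)=y-\Pi(y)$ for the normal residual. Both $\Pi$ and $N$ are $1$-Lipschitz, $\Pi$ is the gradient of a convex function, and $\nabla\|N\|^2=2N$.

\begin{definition}[Mismatch cost]
The cost of optimizing for $y$ when the objective has parameter $y+z$ is
\[
M(y,z)=F(\hat x(y),y+z)-F(\hat x(y+z),y+z)\ge0.
\]
\end{definition}

We write $\jb{y}=(1+\|y\|^2)^{1/2}$ and let $\varphi_d$ be the standard normal density on $\R^d$, with $\varphi=\varphi_1$. Positive constants $c,C$ may change from line to line and depend on $d$, $K$ and $r$. The notation $f\asymp g$ means $cg\le f\le Cg$.

\section{Theory: When ERM Cannot Be Improved}
\label{sec:adm}

We first bound the mismatch cost. We then reduce admissibility to an average of that cost, and finally choose priors that make the average small.

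\subsection{Shrinkage Along the Normal Is Free}

\begin{lemma}[Constrained mismatch bound]
\label{lem:mismatch}
Let $\Delta=\hat x(y+z)-\hat x(y)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item We have $M(y,z)\le z\cdot\Delta$ and $\mu\|\Delta\|^2\le z\cdot\Delta$. In particular, $\hat x$ is Lipschitz and $M(y,z)\le\|z\|^2/\mu$.
\item For the quadratic objective, $M(y,\cdot)$ is convex, and for all $\gamma\in[0,\frac12]$ and $\xi\in\R^d$,
\[
M\big(y,-\gamma N(y)+\xi\big)\le\tfrac12M(y,2\xi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $M(y,z)=F(\hat x(y),y)-F(\hat x(y+z),y)+z\cdot\Delta$. Strong convexity at the two minimizers gives $\frac\mu2\|\Delta\|^2\le M(y,z)\le z\cdot\Delta-\frac\mu2\|\Delta\|^2$.

(b) Expanding the square gives
\[
M(y,z)=\max_{u\in K-\Pi(y)}\big\{(z+N(y))\cdot u-\tfrac12\|u\|^2\big\},
\]
which is convex in $z$. Each such $u$ has $N(y)\cdot u\le0$. At $z=-\gamma N(y)+\xi$, the expression in braces is therefore at most $\frac12\{(2\xi+N(y))\cdot u-\frac12\|u\|^2\}$.
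\end{proof}

\begin{remark}[Zero mismatch]
Part (a) is a constrained form of the mismatch bound of \citet{asiaee2026}. In their setting, shrinkage is free in the special case of equal group gradients. Part (b) shows that a constraint supplies a free direction at every $y\notin K$.
\end{remark}

\subsection{Small Average Mismatch Implies Admissibility}

Let $h>0$ be an unnormalized prior density with $\int\jb\theta h(\theta)\,d\theta<\infty$. Let $m=h*\varphi_d$, and let $z(y)=\E[\theta\mid y]-y$ be the posterior shrinkage. Define
\[
\Gap(h)=\int m(y)\,M(y,z(y))\,dy.
\]
If $\log h$ is Lipschitz, integration by parts gives $z(y)=\E[\nabla\log h(\theta)\mid y]$.

\begin{lemma}[Blyth's method]
\label{lem:blyth}
If there are such priors with $h_j\to1$ pointwise and $\Gap(h_j)\to0$, then ERM is admissible.
\end{lemma}

\begin{proof}
Since $F$ is affine in $\theta$, the posterior expected cost of $x$ is $F(x,y+z(y))$. Hence every rule $\delta$ satisfies
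\[
\int[\Risk(\theta,\hat x)-\Risk(\theta,\delta)]\,h_j(\theta)\,d\theta\le\Gap(h_j).
\]
If $\delta$ dominated ERM, the bracket would be continuous, nonnegative and somewhere positive. This contradicts Fatou's lemma.
\end{proof}

\subsection{Polytopes}

\begin{theorem}[Admissibility over polytopes]
\label{thm:poly}
If $K$ is a polytope, ERM is admissible for every $d$ and every strongly convex Lipschitz $r$.
\end{theorem}

\begin{proof}[Proof sketch]
ERM moves along an edge direction $a$ only when $y$ is within bounded distance of $a^\perp$. We build a norm that, for every edge direction $a$, is constant along $a$ on a cone around $a^\perp$. A prior that depends only on this norm shrinks almost entirely in directions to which ERM does not respond. See Appendix~\ref{app:poly}.
\end{proof}

\begin{remark}[General covariance]
Invertible linear changes of variables preserve the hypotheses, so the theorem holds for any known positive definite covariance. It then holds for unknown covariance too. Indeed, ERM does not use the covariance, and a dominating rule would dominate it at some fixed covariance.
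\end{remark}

\subsection{General Convex Sets}

For $k\in\Z^d$, let $o_k=\diam\Pi(k+[-1,1]^d)$ be the local oscillation of the projection.

\begin{proposition}[Oscillation criterion]
\label{prop:crit}
For the quadratic objective, ERM is admissible if
\[
V(R):=\sum_{k\in\Z^d,\ \|k\|\le R}\big(o_k+\jb k^{-1}\big)^3=O(R^4\log R)\qquad(R\to\infty).
\]
\end{proposition}

\begin{proof}[Proof sketch]
Use a prior that depends on the distance to $K$. At radius $R$ it shrinks along $N(y)$, up to an error of order $R^{-2}$ times the local oscillation. Mismatch is quadratic in this error, and averaging over a unit cell gives a third factor of the oscillation. See Appendix~\ref{app:crit}.
\end{proof}

\begin{corollary}[Admissible cases]
\label{cor:adm}
For the quadratic objective, ERM is admissible in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $K$ is any compact convex set and $d\le5$;
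\item $K=\{\|x\|_p\le b\}$ with $2<p<\infty$ and $d\le5+3/(p-1)$;
\item $K=\{\|x\|_2\le b\}$ and $d$ is arbitrary.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cases}.

\section{The Constrained Stein Effect}
\label{sec:dom}

\subsection{Shrinking Inward by Moving Sideways}

Suppose we move the decision from $\Pi(y)$ by $\eta v(y)$. The cost changes by
\[
\eta\,v\cdot(y-\theta)\;-\;\eta\,v\cdot N(y)\;+\;\tfrac12\eta^2\|v\|^2 .
\]
The first term is the source of Stein's gain. For smooth $v$ its mean is $\eta\,\E_\theta\dv v$, which is negative for a suitable inward field. The second term is a first-order penalty on inward moves. To avoid it we take $v$ tangent to the boundary of $K$.

A tangent field can still act as an inward one, because the risk sees $v$ only after Gaussian smoothing. Large opposite moves along slightly different tangent directions cancel except for a small inward remainder. Over an $\ell_p$ ball, this cancellation can be arranged to high order near the hyperplane $y_1=0$, where the projection behaves like the fractional power $y_1^{1/(p-1)}$.

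\begin{theorem}[Domination over $\ell_p$ balls]
\label{thm:dom}
Consider the quadratic objective over $K=\{\|x\|_p\le b\}$, where $b>0$, $2<p<\infty$ and $d>5+3/(p-1)$. There is a bounded measurable vector field $v$ such that, for all sufficiently small $\eta>0$, the rule
\[
\delta_\eta(y)=\Pi\big(\Pi(y)+\eta v(y)\big)
\]
satisfies $\Risk(\theta,\delta_\eta)<\Risk(\theta,\Pi)$ for every $\theta\in\R^d$.
\end{theorem}

\begin{proof}[Proof sketch]
The field has three parts. The first imitates a James--Stein field on the hyperplane $y_1=0$. The second spreads the gain over the slab $|y_1|\le1$. The third is supported inside $K$ and absorbs the remaining errors. For a positive function $W$ we obtain
\[
\Risk(\theta,\delta_\eta)-\Risk(\theta,\Pi)\le
\underbrace{-\tfrac12\eta\,W(\theta)}_{\text{gain from shrinkage}}
+\underbrace{C\eta^2\,W(\theta)}_{\text{cost of mismatch}} .
\]
See Appendix~\ref{app:dom}.
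\end{proof}

\subsection{Main Theorem: The Critical Dimension}

\begin{theorem}[Sharp thresholds]
\label{thm:main}
For the quadratic objective, ERM is admissible over every compact convex subset of $\R^d$ if and only if $d\le5$. Over an $\ell_p$ ball of any positive radius with $2<p<\infty$, it is admissible if and only if $d\le5+3/(p-1)$.
\end{theorem}

\begin{proof}
Combine Corollary~\ref{cor:adm} with Theorem~\ref{thm:dom}. The $\ell_6$ ball is a counterexample in every dimension $d\ge6$.
\end{proof}

Table~\ref{tab:summary} collects the resulting thresholds.

\begin{table}[ht]
\centering
\caption{Dimensions in which ERM for the quadratic objective is inadmissible.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
Feasible set & Inadmissible exactly when & Source\\
\midrule
$\R^d$ & $d\ge3$ & \citet{stein1956,james1961}\\
Any polytope & never & Theorem~\ref{thm:poly}\\
Euclidean ball & never & Corollary~\ref{cor:adm}\\
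$\ell_p$ ball, $2<p\le5/2$ & $d\ge8$ & Theorem~\ref{thm:main}\\
$\ell_p$ ball, $5/2<p\le4$ & $d\ge7$ & Theorem~\ref{thm:main}\\
$\ell_p$ ball, $4<p<\infty$ & $d\ge6$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for Population Correction}
\label{sec:groups}

Suppose group $g$ supplies $n_g\ge1$ independent draws from $\mathcal N(\theta_g,\sigma^2I_d)$, with sample mean $\bar Y_g$ and known $\sigma$. The groups are independent and their means are unrestricted. The target proportions $\pi_g$ are known, and the objective is quadratic with $\theta=\sum_g\pi_g\theta_g$. Importance-weighted ERM returns $\Pi(\sum_g\pi_g\bar Y_g)$.

\begin{corollary}[Admissibility of full importance weighting]
\label{cor:groups}
Let $s^2=\sigma^2\sum_g\pi_g^2/n_g$. Importance-weighted ERM is admissible among all rules that use the grouped data if and only if ERM is admissible over $K/s$ in the model of Section~\ref{sec:setup}.
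\end{corollary}

Over a polytope, or when $d\le5$, no data-driven choice of shrinkage weights therefore dominates full importance weighting. This is consistent with \citet{asiaee2026}, whose optimal intensity uses the unknown divergence between the groups.

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{Why does the threshold move from three to six?}
Informally, cutting off a flat prior at radius $R$ costs $R^{d-2}$ without constraints. With a compact constraint, the shrinkage is within an angle of order $1/R$ of the free direction, which saves a factor $R^2$. The average sensitivity of the projection is $O(1/R)$, which saves another factor $R$. The cost becomes at most $R^{d-5}$.

\paragraph{Practical guidance.}
Under bounded linear constraints, a shrinkage method should be justified by knowledge of which parameters are plausible. Admissibility does not prevent large gains on those parameters. It does guarantee a loss somewhere else.

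\paragraph{Limitations.}
We assume Gaussian data that enter the objective linearly. Only Theorem~\ref{thm:poly} covers general regularizers and covariances. We do not classify all convex sets for $d\ge6$; in particular, we do not determine the thresholds for $1<p<2$. The compactly supported part of our dominating field comes from the Hahn--Banach theorem, and the improvement may be very small. The rule establishes inadmissibility and is not a practical recommendation.

\section{Conclusion}

Compact convex constraints remove Stein's paradox for the quadratic objective in dimensions three, four and five. Polytopes remove it in every dimension. From dimension six on it reappears over $\ell_p$ balls, at a threshold set by how flat their boundaries are.

\section*{Impact Statement}

This is a theoretical study. Its admissibility results should not be read as advice against regularization or reweighting when relevant prior knowledge is available.

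\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:poly} (Polytopes)}
\label{app:poly}

We may assume that $K$ is not a point. Let $\mathcal A$ be the finite set of its unit edge directions. Write $P_E$ for the orthogonal projection onto a subspace $E$.

\paragraph{Step 1: A norm adapted to the edges.}
Let $\mathcal E$ consist of $\R^d$ and all intersections of hyperplanes $a^\perp$ with $a\in\mathcal A$. There is $C_0\ge1$ such that
\[
\dist(\theta,E\cap a^\perp)^2\le C_0\big[\dist(\theta,E)^2+(a\cdot\theta)^2\big]
\qquad(E\in\mathcal E,\ a\in\mathcal A).
\]
Indeed, the two sides are positive semidefinite forms with the same kernel, and there are finitely many pairs $(E,a)$. Put $\lambda_j=(6C_0)^{-j-1}$ and
\[
\|\theta\|_*^2=\max_{E\in\mathcal E}\,(1+\lambda_{\dim E})\|P_E\theta\|^2 .
\]
This defines a norm with $\|\theta\|\le\|\theta\|_*\le2\|\theta\|$.

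Let $\mathcal U_a=\{\theta:(a\cdot\theta)^2<\lambda_d\|\theta\|^2\}$. We claim that for $\theta\in\mathcal U_a$, every maximizing $E$ lies in $a^\perp$. Normalize $\|\theta\|=1$ and let $j=\dim E$. The maximum is at least $1$, so $\dist(\theta,E)^2\le\lambda_j$. If $E\not\subset a^\perp$, then $E\cap a^\perp$ has dimension $j-1$ and its value in the maximum is at least
\[
(1+\lambda_{j-1})(1-2C_0\lambda_j)\ge1+6C_0\lambda_j-4C_0\lambda_j>1+\lambda_j .
\]
This exceeds the value of $E$, which proves the claim.

On the open set $\mathcal U_a$, the maximum can thus be restricted to subspaces $E\subset a^\perp$. That restricted maximum is invariant under translation along $a$. Hence
\begin{equation}
\label{eq:flat}
a\cdot\nabla\|\theta\|_*=0\quad\text{for almost every }\theta\in\mathcal U_a .
\end{equation}

\paragraph{Step 2: The posterior shrinkage.}
Take $h(\theta)=\exp(-\varepsilon\|\theta\|_*)$ with $0<\varepsilon\le1$. Constants below do not depend on $\varepsilon$. We have $m\le1$ and $z(y)=-\varepsilon\,\E[\nabla\|\theta\|_*\mid y]$, so $\|z\|\le2\varepsilon$. The posterior density is at most $Ce^{2\|\theta-y\|}\varphi_d(\theta-y)$.

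If $|a\cdot y|\le L+2$ and $\|y\|$ is large, then $\mathcal U_a$ contains the ball of radius $c\|y\|$ around $y$. By \eqref{eq:flat} and the Gaussian tail bound,
\begin{equation}
\label{eq:edge}
|a\cdot z(y)|\le C\varepsilon e^{-c\|y\|^2}\qquad\text{whenever }|a\cdot y|\le L+2 .
\end{equation}
For bounded $y$, this follows from $\|z\|\le2\varepsilon$ after enlarging $C$.

\paragraph{Step 3: The mismatch.}
Fix $y$, write $z=z(y)$, and let $S$ be the span of $\{a\in\mathcal A:|a\cdot y|\le L+2\}$. For $s\in[0,1]$, the point $\hat x(y+sz)$ lies in the relative interior of some face of $K$. If $a$ is an edge direction of this face, small moves along $\pm a$ are feasible. Optimality gives $|a\cdot(y+sz)|\le L$, so $a\in S$.

The edges of a face span its direction space. Thus $P_{S^\perp}\hat x(y+sz)$ equals the projection of some vertex of $K$. It is continuous in $s$ and takes finitely many values, so it is constant. Therefore $\Delta=\hat x(y+z)-\hat x(y)$ lies in $S$.

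Lemma~\ref{lem:mismatch}(a) now gives $M(y,z)\le\|P_Sz\|^2/\mu$. There are finitely many subsets of $\mathcal A$, so \eqref{eq:edge} bounds this by $C\varepsilon^2e^{-c\|y\|^2}$. Hence $\Gap(h)\le C\varepsilon^2$. Let $\varepsilon\to0$ and apply Lemma~\ref{lem:blyth}. \qed

\subsection{Proof of Proposition~\ref{prop:crit} (Oscillation Criterion)}
\label{app:crit}

\paragraph{Step 1: The priors.}
Let $U(\theta)=3+\|N(\theta)\|^2$. Then $\sqrt U$ is $1$-Lipschitz and $U\asymp\jb\theta^2$. For $\varepsilon,\alpha\in(0,\frac12]$ and $T\ge1$, set
\[
h=(\log U)^{-\varepsilon}\,U^{-\alpha}\,(1+U/T)^{-d-1},
\qquad
\Gamma=2\Big[\frac{\varepsilon}{U\log U}+\frac\alpha U+\frac{d+1}{T+U}\Big].
\]
Then $\int\jb\theta h<\infty$ and $\nabla\log h=-\Gamma N$. As $\varepsilon,\alpha\to0$ and $T\to\infty$, we have $h\to1$ pointwise and $\sup\Gamma\to0$. We may therefore take $\sup\Gamma$ below any fixed positive constant. All constants in this proof are independent of $\varepsilon,\alpha,T$.

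The derivatives of $\log h$ and $\log\Gamma$ with respect to $\log U$ are bounded. So each $f\in\{h,\Gamma,U\}$ varies slowly:
\begin{equation}
\label{eq:slow}
(1+\|\theta-y\|)^{-C}\le f(\theta)/f(y)\le(1+\|\theta-y\|)^{C}.
\end{equation}
It follows that $m\asymp h$ and that the posterior density is at most $C(1+\|\theta-y\|)^C\varphi_d(\theta-y)$. Since $\Gamma\le C/U$, we also have
\begin{equation}
\label{eq:grad}
\|\nabla\Gamma\|+\Gamma^2\|N\|\le C\,\Gamma/\sqrt U .
\end{equation}

\paragraph{Step 2: The shrinkage is nearly normal.}
Substitute $N(\theta)=N(y)+(\theta-y)-(\Pi(\theta)-\Pi(y))$ into $z(y)=-\E[\Gamma N\mid y]$. This gives $z=-\gamma N(y)+\xi$, where $\gamma=\E[\Gamma\mid y]\in[0,\frac12]$ and
\[
\xi(y)=-\E[\Gamma(\theta)(\theta-y)\mid y]+\E[\Gamma(\theta)(\Pi(\theta)-\Pi(y))\mid y].
\]
By integration by parts, the first expectation equals $\E[\nabla\Gamma-\Gamma^2N\mid y]$. Its norm is at most $C\Gamma(y)/\jb y$ by \eqref{eq:slow} and \eqref{eq:grad}.

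For the second, let $Q_k=k+[-\frac12,\frac12)^d$ and $\omega_k=\sum_{l\in\Z^d}e^{-\|k-l\|}o_l$. If $y\in Q_k$, the segment from $y$ to $\theta$ meets only cells $Q_l$ with $\|l-k\|\le\|\theta-y\|+\sqrt d$, and it meets each in an interval. Summing their oscillations gives $\|\Pi(\theta)-\Pi(y)\|\le Ce^{\|\theta-y\|}\omega_k$. Consequently,
\[
\|2\xi(y)\|_1\le\rho_k:=C\,\Gamma(k)\big(\omega_k+\jb k^{-1}\big)\qquad(y\in Q_k).
\]
The $\omega_k$ are bounded, so we may assume $\rho_k\le\frac12$.

\paragraph{Step 3: Averaging over a cell.}
Let $e_1,\dots,e_d$ be the standard basis. The point $2\xi(y)$ lies in the convex hull of the points $\pm\rho_ke_i$. By both parts of Lemma~\ref{lem:mismatch},
\[
M(y,z(y))\le\sum_{i}\sum_{\pm}M(y,\pm\rho_ke_i)
\le\rho_k\sum_i\big[\Pi_i(y+\rho_ke_i)-\Pi_i(y-\rho_ke_i)\big].
\]
Integrate the $i$th bracket in $y_i$ over its unit interval. The result is a difference of integrals of $\Pi_i$ over two intervals of length $2\rho_k$, both inside $k+[-1,1]^d$. It is thus at most $2\rho_ko_k$, and
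\[
\int_{Q_k}M(y,z(y))\,dy\le2d\,\rho_k^2\,o_k .
\]
Put $w_k=h(k)\Gamma(k)^2$. Since $o_k\le\omega_k$, we obtain $\Gap(h)\le C\sum_kw_k(\omega_k+\jb k^{-1})^3$. Jensen's inequality gives $\omega_k^3\le C\sum_le^{-\|k-l\|}o_l^3$, and \eqref{eq:slow} gives $\sum_kw_ke^{-\|k-l\|}\le Cw_l$. Therefore
\[
\Gap(h)\le C\sum_kw_k\big(o_k+\jb k^{-1}\big)^3 .
\]

\paragraph{Step 4: Summing over shells.}
For $j\ge1$, on the shell $2^{j-1}\le\jb k<2^j$ we have $U\asymp4^j$ and $\log U\asymp j$. By hypothesis, $V(2^j)\le Cj16^j$. Hence
\[
\Gap(h)\le C\sum_{j\ge1}j^{1-\varepsilon}4^{-\alpha j}\Big[\frac{\varepsilon^2}{j^2}+\alpha^2+\min\{1,4^j/T\}^2\Big].
\]
The first term contributes at most $C\varepsilon^2\sum_jj^{-1-\varepsilon}\le C\varepsilon$. The second contributes at most $C\alpha^{1+\varepsilon}\sum_j(1+\alpha j)4^{-\alpha j}\le C\alpha^\varepsilon$. For fixed $\alpha$, the third tends to zero as $T\to\infty$ by dominated convergence.

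Choose $\varepsilon$ small, then $\alpha$ small, then $T$ large. This produces a sequence of priors to which Lemma~\ref{lem:blyth} applies. \qed

\subsection{Proof of Corollary~\ref{cor:adm} (Admissible Cases)}
\label{app:cases}

In cases (a) and (b) we have $d\le7$, so $\sum_{\|k\|\le R}\jb k^{-3}=O(R^4)$. It remains to bound $\sum o_k^3$.

\paragraph{(a) Dimension at most five.}
Let $B_k$ be the ball of radius $\sqrt d+2$ around $k$, and let $\bar\Pi$ be the average of $\Pi$ on $B_k$. Take $y\in k+[-1,1]^d$ with $\Pi(y)\ne\bar\Pi$, and let $u$ be the unit vector along $\Pi(y)-\bar\Pi$. If $\|y'-y-u\|\le\frac12$, then $y'\in B_k$, and monotonicity of $\Pi$ gives
\[
\tfrac32\|\Pi(y')-\bar\Pi\|\ge(\Pi(y')-\bar\Pi)\cdot(y'-y)\ge(\Pi(y)-\bar\Pi)\cdot(y'-y)\ge\tfrac12\|\Pi(y)-\bar\Pi\|.
\]
Integrating over $y'$ yields $o_k\le C\int_{B_k}\|\Pi-\bar\Pi\|$.

The Jacobian of $\Pi$ is symmetric and positive semidefinite almost everywhere, so its operator norm is at most $\dv\Pi$. The Poincar\'e inequality then gives $o_k\le C\int_{B_k}\dv\Pi$. The balls $B_k$ have bounded overlap and $\Pi$ is bounded. By the divergence theorem,
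\[
\sum_{\|k\|\le R}o_k\le C\int_{\|y\|\le R+\sqrt d+2}\dv\Pi\,dy\le CR^{d-1}.
\]
Since $o_k\le\diam K$, we get $V(R)=O(R^4)$ for $d\le5$.

\paragraph{(b) The $\ell_p$ balls.}
Let $q=p/(p-1)\in(1,2)$, so that $5+3/(p-1)=3q+2$. For $y\notin K$, the vector $N(y)$ is a positive multiple of the gradient of $\|x\|_p^p$ at $\Pi(y)$. Hence
\begin{equation}
\label{eq:proj}
\Pi_i(y)=b\,\sgn(N_i)\big(|N_i|/\|N\|_q\big)^{q-1},
\qquad |y_i|-b\le|N_i|\le|y_i|,
\end{equation}
and $y_i$, $N_i$, $\Pi_i$ have the same sign.

For large $\|k\|$, the vector $N/\|N\|_q$ varies by at most $\rho=C/\|k\|$ on $k+[-1,1]^d$. On $[s_0-\rho,s_0+\rho]$, the function $\sgn(s)|s|^{q-1}$ varies by at most $C\rho(|s_0|+\rho)^{q-2}$. For $s_0=N_i(k)/\|N(k)\|_q$ we have $|s_0|+\rho\ge c(1+|k_i|)/\|k\|$. Thus
\[
o_k\le C\jb k^{1-q}\sum_i(1+|k_i|)^{q-2}.
\]
The sum of $o_k^3$ over $R/2<\|k\|\le R$ is therefore at most
\[
CR^{d+2-3q}\sum_{1\le j\le R+1}j^{3q-6}\le C
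\begin{cases}
R^{d+2-3q},&q<5/3,\\
R^{d-3}\log R,&q=5/3,\\
R^{d-3},&q>5/3.
\end{cases}
\]
Each case is $O(R^4\log R)$, because $d\le3q+2$ and $d\le7$. Summing over dyadic shells verifies the criterion.

\paragraph{(c) Euclidean balls.}
Take $h=\exp(-\varepsilon\|\theta\|^2/2)$ with $0<\varepsilon\le1$. Then $m\le1$ and $y+z(y)=y/(1+\varepsilon)$. The mismatch vanishes for $\|y\|\ge2b$ and is at most $4b^2\varepsilon^2$ elsewhere. So $\Gap(h)\le C\varepsilon^2$, and Lemma~\ref{lem:blyth} applies. \qed

\subsection{Proof of Theorem~\ref{thm:dom} (Domination)}
\label{app:dom}

Write $y=(t,w)$ and $\theta=(\tau,\zeta)$, with $t,\tau\in\R$ and $w,\zeta\in\R^{d-1}$. Coordinates of $w$ are indexed by $2,\dots,d$, and $R=\|w\|$. For a bounded measurable field $v$, define the continuous function
\[
\Lambda_v(\theta)=\E_\theta[(Y-\theta)\cdot v(Y)].
\]

\paragraph{Step 0: Parameters and weights.}
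With $q=p/(p-1)\in(1,2)$, the hypothesis reads $d>3q+2$. Fix $\beta\in(3q,d-2)$. Then fix $\varepsilon\in(0,q-1)$ and a positive integer $H$ such that
\[
3+3(1+\varepsilon)(q-1)\le\beta,\qquad \varepsilon(H+2)\ge\beta+2 .
\]
Let $R_0$ be a sufficiently large constant. Constants may depend on all these choices, but not on $y$, $\theta$ or $\eta$. For $R\ge R_0$, put
\[
\ell=R^{-\varepsilon}\le\tfrac18,\qquad
X=b\,\big(\ell/\|N(0,w)\|_q\big)^{q-1}\asymp R^{-(1+\varepsilon)(q-1)} .
\]
As $R\to\infty$, we have $X/\ell\to0$ and $\ell^2/(RX)\to0$. Since $(p-1)(q-1)=1$ and $R^{-\beta}\le CR^{-3}X^3$, we also have
\begin{equation}
\label{eq:scales}
RX^{p-2}\asymp\frac\ell X,\qquad
\frac{R^{1-\beta}}{\ell X}\le CX,\qquad
\frac{R^{2-2\beta}}{X^3}\le CR^{-\beta-1}.
\end{equation}

The field we will imitate is $J(w)=-\jb w^{-\beta-1}w$. Since $\beta<d-2$,
\[
g(w):=-\dv J(w)=\Big[d-1-(\beta+1)\frac{\|w\|^2}{\jb w^2}\Big]\jb w^{-\beta-1}\asymp\jb w^{-\beta-1}.
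\]
With $Z\sim\mathcal N(0,1)$, define
\[
\bar g(\zeta)=\int_{R\ge R_0}g(w)\varphi_{d-1}(w-\zeta)\,dw,\qquad
P(\tau)=\Pr(|\tau+Z|\le1),\qquad
W(\theta)=\tfrac12P(\tau)\bar g(\zeta).
\]
Then $\bar g\asymp\jb\zeta^{-\beta-1}$. Hence $W>0$, and $\int W=\infty$ because $\beta+1<d-1$. We will repeatedly use the bound
\[
\int(1+\|w-\zeta\|)\jb w^{-s}\varphi_{d-1}(w-\zeta)\,dw\le C_s\jb\zeta^{-s}\qquad(s>0).
\]

Finally, set
\[
A(\tau)=\varphi(\tau)e^{|\tau|/2},\qquad
B(t)=\tfrac12\sgn(t)(1-|t|)_+,\qquad
\bar B(\tau)=\E|B(\tau+Z)| .
\]
These functions satisfy
\begin{equation}
\label{eq:tails}
A(\tau)+\bar B(\tau)\le\frac{C\,P(\tau)}{1+|\tau|}.
\end{equation}
For $A$, use $P(\tau)\ge c\,\varphi(\tau)e^{3|\tau|/4}$. For $\bar B$, it suffices by symmetry and continuity to take $\tau\ge2$. Given $|\tau+Z|\le1$, the variable $s=1-\tau-Z$ has density proportional to $e^{-(\tau-1)s-s^2/2}$ on $[0,2]$. Its mean is at most $1/(\tau-1)$, and $|B(\tau+Z)|\le s/2$.

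Call a continuous function of $\theta$ \emph{negligible} if its absolute value is at most $C(A(\tau)+\bar B(\tau))\jb\zeta^{-\beta-2}$. By \eqref{eq:tails}, its ratio to $W$ then lies in $C_0(\R^d)$, the space of continuous functions vanishing at infinity.

\paragraph{Step 1: A tangent field with prescribed moments.}
Fix $w$ with $R\ge R_0$, and let $i\ge2$ be the first index that maximizes $|w_i|$. For $|t|\le1$, equation \eqref{eq:proj} gives $|N_i|\asymp R$, $\|N\|\le CR$ and $|N_1|\le|t|$. The vectors
\[
T_j(y)=e_j-\frac{N_j(y)}{N_i(y)}\,e_i\qquad(j\ne i)
\]
are orthogonal to $N(y)$. We construct $v^{(1)}=\sum_{j\ne i}a_j(t)T_j$, supported on $\ell\le t\le2\ell$, such that
\begin{equation}
\label{eq:moments}
\int t^k\,v^{(1)}(t,w)\,dt=\mathbf 1_{\{k=0\}}\,(0,J(w))\qquad(0\le k\le H).
\end{equation}

For $j\notin\{1,i\}$, let $a_j(t)=J_j\ell^{-1}\chi(t/\ell)$. Here $\chi$ is a fixed bounded function supported on $[1,2]$ with $\int s^k\chi(s)\,ds=\mathbf 1_{\{k=0\}}$ for $k\le H$. This gives coordinate $j$ of \eqref{eq:moments}, and $|a_j|\le CR^{-\beta}/\ell$. Coordinates $1$ and $i$ of \eqref{eq:moments} now require
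\begin{equation}
\label{eq:need}
\int t^ka_1\,dt=0,\qquad \int t^ka_1\frac{N_1}{N_i}\,dt=c_k\qquad(0\le k\le H),
\end{equation}
where
\[
c_k=-\mathbf 1_{\{k=0\}}J_i-\sum_{j\notin\{1,i\}}\int t^ka_j\frac{N_j}{N_i}\,dt,
\qquad |c_k|\le CR^{-\beta}\ell^k .
\]

Let $D=N_i(0,w)$, and define $f_w$ on $[1,2]$ by
\[
D\,\frac{N_1(t,w)}{N_i(t,w)}=t-Xf_w(t/\ell).
\]
We claim that $f_w(s)\to s^{q-1}$ as $R\to\infty$, uniformly in $s$ and in the direction of $w$. Since $N$ is $1$-Lipschitz, the left side equals $t-\Pi_1(t,w)+O(\ell^2/R)$. By \eqref{eq:proj}, $0\le\Pi_1\le CX=o(\ell)$, so $N_1=t(1+o(1))$. Also $\|N(t,w)\|_q/\|N(0,w)\|_q\to1$. Using \eqref{eq:proj} again gives $\Pi_1(\ell s,w)/X\to s^{q-1}$. Since $\ell^2/(RX)\to0$, the claim follows.

The functions $s^k$ ($0\le k\le H+1$) and $s^{k+q-1}$ ($0\le k\le H$) are linearly independent on $[1,2]$, because $q-1$ is not an integer. So for $R_0$ large, the Gram matrix in $L^2[1,2]$ of
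\[
\{s^k:0\le k\le H+1\}\cup\{s^kf_w(s):0\le k\le H\}
\]
has a uniformly bounded inverse. Let $s\mapsto a_1(\ell s)$ be the unique element of their span such that
\[
\int t^ka_1\,dt=0\quad(0\le k\le H+1),\qquad
\int t^ka_1(t)f_w(t/\ell)\,dt=-\frac{Dc_k}X\quad(0\le k\le H).
\]
Then \eqref{eq:need} holds, and $|a_1|\le CR^{1-\beta}/(\ell X)$. The construction is measurable in $w$. Set $v^{(1)}=0$ for $R<R_0$.

Write $v'$ for the last $d-1$ coordinates of a vector $v$. On the support of $v^{(1)}$ we have $|N_1/N_i|\le C\ell/R$ and $X\le\ell$. Hence
\begin{equation}
\label{eq:size}
|v^{(1)}_1|\le\frac{CR^{1-\beta}}{\ell X},\qquad \|(v^{(1)})'\|\le\frac{CR^{-\beta}}X .
\end{equation}
In particular, $v^{(1)}$ is bounded.

\paragraph{Step 2: Its first-order effect.}
For fixed $w$, expand the vector $(y-\theta)\varphi_d(y-\theta)$ in $t$ around $0$ to order $H$. For $0\le t\le\frac14$, its derivative of order $H+1$ has norm at most
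\[
CA(\tau)(1+\|w-\zeta\|)\varphi_{d-1}(w-\zeta).
\]
Moreover, $\int t^{H+1}\|v^{(1)}\|\,dt\le C\ell^{H+2}\le CR^{-\beta-2}$. By \eqref{eq:moments},
\[
\Lambda_{v^{(1)}}(\theta)=\varphi(\tau)\int_{R\ge R_0}J(w)\cdot(w-\zeta)\,\varphi_{d-1}(w-\zeta)\,dw+\text{negligible}.
\]
Extend the integral to $\R^{d-1}$, integrate by parts, and remove the region $R<R_0$ again. Both changes of domain are negligible. Therefore
\begin{equation}
\label{eq:first}
\Lambda_{v^{(1)}}(\theta)=-\varphi(\tau)\bar g(\zeta)+\text{negligible}.
\end{equation}

\paragraph{Step 3: Spreading the gain.}
Let $v^{(2)}(y)=B(t)g(w)T_1(y)$ for $R\ge R_0$ and $|t|\le1$, and let it be zero elsewhere. This field is also orthogonal to $N$. The distributional derivative of $B$ is a unit mass at $0$ minus $\frac12\mathbf 1_{[-1,1]}$. So the first coordinate of $v^{(2)}$ contributes exactly $(\varphi(\tau)-\frac12P(\tau))\bar g(\zeta)$ to $\Lambda_{v^{(2)}}$.

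The remaining coordinates have norm at most $C|B(t)|R^{-\beta-2}$, so their contribution is negligible. Together with \eqref{eq:first}, this gives
\begin{equation}
\label{eq:second}
\Lambda_{v^{(1)}+v^{(2)}}=(-1+\psi)\,W\qquad\text{for some }\psi\in C_0(\R^d).
\end{equation}

\paragraph{Step 4: Absorbing the error inside $K$.}
Let $O$ be the open Euclidean ball of radius $\min\{\frac14,\frac b2\}$ around the origin. Its closure lies in the interior of $K$. Uniformly over $y\in O$,
\begin{equation}
\label{eq:inner}
(1+\|y-\theta\|)\varphi_d(y-\theta)\le CA(\tau)\jb\zeta^{-\beta-2}.
\end{equation}
So $\Lambda_u/W\in C_0(\R^d)$ for every bounded measurable field $u$ supported in $O$. We claim that these functions are dense in $C_0(\R^d)$.

By the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ annihilating all of them is zero. Define
\[
m_\nu(y)=\int\frac{\varphi_d(y-\theta)}{W(\theta)}\,\nu(d\theta)\qquad(y\in O).
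\]
By \eqref{eq:inner}, $m_\nu$ is continuously differentiable and Fubini's theorem applies. Annihilation says that $\int u\cdot\nabla m_\nu=0$ for all $u$. Thus $m_\nu$ equals a constant $m_0$ on $O$.

The finite signed measure $\tilde\nu=(\varphi_d/W)\nu$ then has the absolutely convergent Laplace transform
\[
\int e^{y\cdot\theta}\,\tilde\nu(d\theta)=m_0e^{\|y\|^2/2}\qquad(y\in O).
\]
Uniqueness of Laplace transforms gives $\tilde\nu=m_0\varphi_d\,d\theta$, that is, $\nu=m_0W\,d\theta$. Since $\nu$ is finite and $\int W=\infty$, we must have $m_0=0$. This proves the claim.

Choose a bounded field $v^{(0)}$ supported in $O$ with $\sup|\Lambda_{v^{(0)}}/W+\psi|\le\frac12$, and put $v=v^{(0)}+v^{(1)}+v^{(2)}$. Since $N=0$ on $O$, equation \eqref{eq:second} gives
\begin{equation}
\label{eq:gain}
v\cdot N=0\quad\text{and}\quad\Lambda_v\le-\tfrac12W\qquad\text{everywhere}.
\end{equation}

\paragraph{Step 5: The quadratic cost.}
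Let $0<\eta\le1$ and $x=\Pi(y)$. Write $\delta_\eta(y)-x=\eta v+\varrho$. Then $\|\varrho\|=\dist(x+\eta v,K)$ and $\|\delta_\eta(y)-x\|\le\eta\|v\|$. Using $x-\theta=(y-\theta)-N$ and $v\cdot N=0$, we get
\begin{equation}
\label{eq:loss}
F(\delta_\eta(y),\theta)-F(x,\theta)\le\eta\,v\cdot(y-\theta)+\|\varrho\|\big(\|y-\theta\|+\|N\|\big)+\tfrac12\eta^2\|v\|^2 .
\end{equation}
We show that the last two terms have expectation at most $C\eta^2W(\theta)$.

On $O$ we have $\varrho=0$ for all small $\eta$, and the bound follows from \eqref{eq:inner}. Elsewhere $v$ vanishes unless $R\ge R_0$ and $|t|\le1$. In that region $\|x\|_p=b$, and $v$ is orthogonal to the gradient of $\|\cdot\|_p^p$ at $x$. Radial rescaling into $K$, followed by Taylor's theorem, gives
\[
\|\varrho\|\le C\big(\|x+\eta v\|_p^p-b^p\big)\le C\eta^2\big[(|x_1|+|v_1|)^{p-2}v_1^2+\|v'\|^2\big].
\]
Since $\|N\|\le CR$, the last two terms of \eqref{eq:loss} are at most $C\eta^2(1+\|y-\theta\|)\kappa(y)$, where
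\[
\kappa=\big[1+R(|x_1|+|v_1|)^{p-2}\big]v_1^2+R\|v'\|^2 .
\]

\emph{The thin layer $\ell\le t\le2\ell$.}
The bounds \eqref{eq:size} hold for $v$ as well, because $\|v^{(2)}\|\le CR^{-\beta-1}$. By \eqref{eq:proj} and \eqref{eq:scales}, $|x_1|+|v_1|\le CX$. The bracket in $\kappa$ is then at most $C\ell/X$, and
\[
\int_\ell^{2\ell}\kappa\,dt\le C\ell\Big[\frac\ell X\cdot\frac{R^{2-2\beta}}{\ell^2X^2}+\frac{R^{1-2\beta}}{X^2}\Big]
\le\frac{CR^{2-2\beta}}{X^3}\le CR^{-\beta-1}.
\]
This layer contributes at most $C\eta^2A(\tau)\jb\zeta^{-\beta-1}\le C\eta^2W(\theta)$ to the expectation.

\emph{The rest of the slab.}
Here $v=v^{(2)}$, so $\kappa\le CR\|v\|^2\le C|B(t)|R^{-\beta-1}$. Also $|t-\tau|\le1+|\tau|$. The contribution is at most $C\eta^2(1+|\tau|)\bar B(\tau)\jb\zeta^{-\beta-1}$, which is at most $C\eta^2W(\theta)$ by \eqref{eq:tails}.

Taking expectations in \eqref{eq:loss} and using \eqref{eq:gain}, we conclude that
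\[
\Risk(\theta,\delta_\eta)-\Risk(\theta,\Pi)\le\big(-\tfrac12\eta+C\eta^2\big)W(\theta)\qquad\text{for all }\theta\in\R^d .
\]
The right side is negative for all sufficiently small $\eta>0$. \qed

\section{Multi-Group Extension}
\label{app:groups}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
The statistic $\bar Y=\sum_g\pi_g\bar Y_g$ has law $\mathcal N(\theta,s^2I_d)$. After rescaling, a rule that dominates ERM over $K/s$ therefore dominates importance-weighted ERM.

Conversely, suppose a rule $\delta$ based on the grouped data dominates importance-weighted ERM, with strict inequality at $(\theta_g^0)_g$. Consider the submodel
\[
\theta_g=\theta_g^0+\frac{\sigma^2\pi_g}{s^2n_g}\,u,\qquad u\in\R^d .
\]
Its target parameter is $\sum_g\pi_g\theta^0_g+u$, which ranges over $\R^d$. Its log-likelihood ratio against $u=0$ depends on the data only through $u\cdot\bar Y/s^2$, so $\bar Y$ is sufficient.

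The rule $\E[\delta\mid\bar Y]$, computed in this submodel, takes values in $K$. By Jensen's inequality, its risk there is at most that of $\delta$. It thus dominates $\Pi(\bar Y)$ as a rule based on $\bar Y$ alone. Rescaling by $s$ shows that ERM is inadmissible over $K/s$.
\end{proof}

\end{document}
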